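# A Square-Root Law for Audits: Learning Exponential Families with Sub-Exponential Scores from Contaminated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A large data pool is drawn from $r=(1-\epsilon)q+\epsilon z$, where $q$ is the target and $z$ is an arbitrary contaminant. An audit reveals whether one pooled point came from $q$. We ask how the number of audits needed to learn $q$ in total variation grows with dimension. Suppose that $q$ belongs to a known $D$-parameter exponential family with uniformly sub-exponential scores, or is a mixture of a fixed number of its members, and that a positive lower bound on $1-\epsilon$ is known. For every fixed accuracy and every fixed $\gamma>0$, we prove that a pool of size $O(D)$ and $O(D^{1/2+\gamma})$ uniformly random audits suffice. With a sufficiently large pool, $O(\sqrt D\log^4D)$ audits suffice. The exponent $1/2$ is optimal over this class of models, even for adaptive audits. For $d$-dimensional Gaussians with unknown mean and covariance and a sufficiently large pool, the minimax error with $m$ audits is $\min\{1,(d/m)^{1/4},d/\sqrt m\}$ up to a factor $O(\log d)$. The main tool is a one-sided Sudakov-type inequality for arbitrary isotropic sub-exponential vectors. The guarantees are statistical, and the estimator is not computationally efficient.

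## 1 Introduction

Since the thirteenth century, English coinage has been checked by testing a small box of coins set aside at the Mint [2]. A small box is enough because only weight and fineness are in question. Audits of scraped corpora and automatically classified catalogs have a harder job. The analyst wants to fit a model with many parameters to the clean part of the data, and each verified record costs expert time. If the audit had to be as large as a clean training set, the unverified records would add little.

We study this question under Huber contamination [3],

$$r=(1-\epsilon)q+\epsilon z .$$

Gligić and Farahi [1] showed that a small random audit removes the bias that $z$ induces in the maximum mean discrepancy (MMD). They used the corrected objective, CC–MMD, to train generative models on pools that are mostly contaminants. Their first open challenge is how the required audit size scales with dimension. To make this question independent of the kernel, we measure error in total variation, which controls MMD for all bounded kernels at once.

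An earlier answer covers a Gaussian with known covariance. There, Chen, Compton, Kane and Li [4] proved that a dimension-free number of verified points suffices. This fails once the covariance is unknown. The density of $\mathcal N(0,I-vv^\top/2)$ is at most $\sqrt2$ times that of $\mathcal N(0,I)$ for every unit vector $v$. A pool distributed exactly as $\mathcal N(0,I)$ can therefore conceal any of exponentially many targets.

We show that this example is essentially the worst possible. In any $D$-parameter exponential family with uniformly sub-exponential scores, the targets compatible with one pool have metric entropy at most about $\sqrt D$ at any fixed resolution. The unaudited data narrow the model down to this set, and the audit chooses within it. At fixed accuracy, a pool of the usual size $O(D)$ is enough, and only a polynomially vanishing fraction of it has to be checked. This remains true when 99% of the pool is contamination.

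## 2 The Audit Problem and the Target Distribution

**Problem Setup.** We use the sampling model of [1]. The pairs $(W_j,I_j)$, $j\le N$, are i.i.d., with $\mathbb P(I_j=1)=1-\epsilon$. The point $W_j$ has law $q$ if $I_j=1$ and law $z$ otherwise. The analyst sees every $W_j$ and knows a number $\alpha\in(0,1)$ with $1-\epsilon\ge\alpha$. Auditing point $j$ reveals $I_j$.

The model of [1] also supplies proxy scores of unrestricted quality. Our estimator does not need them. Our lower bounds apply to that model because its scores may be constant.

**Model and Target Quantity.** Consider densities with respect to a measure $\nu$,

$$q_\theta(x)=\exp\{\langle\theta,S(x)\rangle-\psi(\theta)\},\qquad\theta\in\Theta,$$

where $\Theta\subset\mathbb R^D$ is open and convex. Let $|v|_\theta^2=\operatorname{Var}_\theta\langle v,S\rangle$ be the Fisher norm. We say the scores are *uniformly sub-exponential* if, for some $K\ge1$,

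$$\big\|\langle v,S-\mathbb E_\theta S\rangle\big\|_{L^p(q_\theta)}\le Kp\,|v|_\theta\qquad(\theta\in\Theta,\ v\in\mathbb R^D,\ p\ge1).\tag{1}$$

The family of all nondegenerate Gaussians satisfies (1) with $K=1$. Section 4 gives more examples.

The target $q$ is a mixture of at most $k$ members of the family. The minimax risk is

$$\mathcal R(N,m)=\inf\ \sup_{q,\,z,\,\epsilon\le1-\alpha}\mathbb E\,\mathrm{TV}(\widehat q,q).$$

The infimum is over all randomized procedures that inspect the pool, audit at most $m$ points adaptively, and return a distribution $\widehat q$.

**Screened Estimator.** Fix an accuracy $\delta\in(0,1)$ and put

$$\eta=\frac{\delta}{12},\qquad\beta=\begin{cases}\alpha,&k=1,\\ \alpha\eta/k,&k\ge2,\end{cases}\qquad a=\log\frac e\beta .\tag{2}$$

Audit a simple random sample of $m$ points, and let $\widehat r$ be the empirical distribution of the other $N-m$. For an integer $J$, let $\mathcal A_J$ consist of the sets $\{x:S(x)\in P\}$, where $P$ is an intersection of at most $2J$ open or closed half-spaces. Keep the parameters that fit underneath the pool:

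$$\boxed{\ \widehat\Theta=\Big\{\theta\in\Theta:\ \beta\,q_\theta(A)\le\widehat r(A)+\frac1{2J}\ \text{ for all }A\in\mathcal A_J\Big\}.\ }\tag{3}$$

The estimator takes a net of $\widehat\Theta$, forms $k$-component mixtures of its elements, and selects one of them using the audited clean points. Algorithm 1 gives the details. The only structural property of $\widehat\Theta$ that we use is the following.

**Lemma 2.1.** *For every realized pool and all $\theta_1,\dots,\theta_{2J}\in\widehat\Theta$,*

$$\int\max_{j\le2J}q_{\theta_j}\,d\nu\le\frac2\beta .\tag{4}$$

## 3 Finite Sample Guarantees and Optimality

The analysis has three steps: an inequality for random vectors, an entropy bound for sets satisfying (4), and a bound on the audit size. Throughout, $|\cdot|$ is the Euclidean norm, $\ell\ge1$ is an integer that we are free to choose, and $C,C_1$ depend only on $K$.

**Theorem 3.1 (One-sided minoration).** *Let $X\in\mathbb R^D$ have mean zero and identity covariance, with $\|\langle v,X\rangle\|_p\le Kp|v|$ for all $v$ and $p\ge1$. Let $M\ge1$, $\eta\in(0,1)$ and $\log J\ge(C\ell^2M/\eta)^{\ell+2}$. Suppose a subset $T$ of the unit ball satisfies*

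$$\mathbb E\max_{j\le J}\langle t_j,X\rangle\le M\qquad\text{for all }t_1,\dots,t_J\in T.\tag{5}$$

*Then $T$ contains a Euclidean $\eta$-net of cardinality at most $\exp\{C\ell^4M^2D^{1/2+1/\ell}/\eta^2\}$.*

The vector $X$ need not be symmetric or log-concave, and its coordinates need not be independent. There is no absolute value in (5), which matters because a pool bounds the target density only from above. For fixed $\ell$, the number $J$ does not depend on $D$. This is what permits a pool of linear size.

**Theorem 3.2 (Entropy of the screened set).** *Under Assumption A.1, let $\beta,\eta\in(0,1)$, $a=\log(e/\beta)$ and $\log J\ge(C_1\ell^2a/\eta)^{\ell+2}$. Suppose any $2J$ points of $\Theta_0\subset\Theta$ satisfy (4). Then there is a set $\mathcal N\subset\Theta$ with*

$$\log|\mathcal N|\le C\ell^4a^3D^{1/2+1/\ell}/\eta^2$$

*such that each $q_\theta$, $\theta\in\Theta_0$, is within $\eta$ in total variation of some $q_{\theta'}$, $\theta'\in\mathcal N$.*

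**Theorem 3.3 (Square-root law).** *Under Assumptions A.1–A.3, let $\delta\in(0,1)$ and let $a$ be as in (2). The screened estimator satisfies $\mathbb E\,\mathrm{TV}(\widehat q,q)\le\delta$ for every contaminant $z$, provided*

$$m\ge C\,\frac{k\,\ell^4a^3}{\alpha\,\delta^4}\,D^{1/2+1/\ell}\qquad\text{and}\qquad N-m\ge D\exp\big\{(C\ell^2a/\delta)^{\ell+2}\big\}.$$

For fixed $K,k,\alpha,\delta$, the choice of $\ell$ trades pool size against audit size.

| Choice of $\ell$ | Pool size $N$ | Audit size $m$ |
|---|---|---|
| fixed, $\ell\ge2$ | $O(D)$ | $O(D^{1/2+1/\ell})$ |
| growing slowly with $D$ | $D^{1+o(1)}$ | $D^{1/2+o(1)}$ |
| $\lceil\log D\rceil$ | $\exp(D^{O(\log\log D)})$ | $O(\sqrt D\log^4D)$ |

**Optimality.** The Gaussian family has $D=d(d+3)/2$ parameters. It shows that neither the exponent $1/2$ nor the factor $\delta^{-4}$ can be improved in general, however the audited points are chosen.

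**Theorem 3.4 (Minimax rate for Gaussians).** *Let the model consist of all nondegenerate Gaussians on $\mathbb R^d$, with $d\ge2$ and $k=1$. For $m\ge1$ put*

$$\varrho(d,m)=\min\big\{1,\ (d/m)^{1/4},\ d/\sqrt m\big\}.$$

*There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that*

$$\mathcal R(N,m)\ge c_\alpha\,\varrho(d,m)\quad\text{for every }N,$$

$$\mathcal R(N,m)\le C_\alpha\,\varrho(d,m)\log d\quad\text{for all sufficiently large }N.$$

**Remark 3.5 (Where the square root comes from).** Let $G$ be a standard Gaussian vector. After a truncation of $X$, the perturbed vector $G+\zeta X$ is hard to distinguish from $G$ when $\zeta^2\ll D^{-1/2}$. If $T$ has entropy well above $\sqrt D$, this forces a certain averaged log-moment generating function to be nearly a low-degree polynomial on a long interval. Condition (5) bounds the slope of that function. A low-degree polynomial with bounded slope on a long interval has little curvature at the origin. But this curvature is comparable to a posterior variance, which Fano's inequality keeps large.

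## 4 Examples

**Example 1 – Gaussian models.** Gaussian scores are polynomials of degree at most two. Hypercontractivity [13, Theorem 5.10] gives $\|f\|_p\le(p-1)\|f\|_2$ for such polynomials and $p\ge2$. Hence (1) holds with $K=1$, with no restriction on means or condition numbers.

Learning a Gaussian from the audited points alone requires order $d^2/\delta^2$ of them [10]. With a large pool, Theorem 3.4 replaces this by $d/\delta^4$ for small $\delta\gtrsim d^{-1/2}$, up to logarithms. A mixture of $k$ Gaussians requires $kd^2/\delta^2$ clean observations, up to logarithms [12]. For fixed $k,\alpha,\delta$ and $\gamma>0$, Theorem 3.3 learns it from $O(d^2)$ pooled points and $O(d^{1+\gamma})$ audits, without any separation between components. Gaussian graphical models on a known graph are also covered, with $D$ the number of free parameters.

**Example 2 – Log-concave families.** If $S(x)=x$ and $\nu$ has a log-concave density, then every tilted distribution is log-concave. Borell's lemma [14, Theorem 2.4.6] gives (1) with an absolute constant $K$. Exponential tilts of the uniform distribution on any convex body are of this form.

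**Example 3 – Limits of the square-root law.** The pool in Theorem 3.3 is exponentially large in a power of $1/\delta$, and the theorem assumes a tail condition. Neither feature can be removed.

**Proposition 4.1.** *Let $k=1$. There is $c=c(\alpha)>0$ such that the following hold.*

*(a) For the family $\{\mathcal N(\mu,I_D)\}$ with $D\ge8$, if $\delta\le c$, $m\le D/8$ and $N\le De^{c/\delta^2}/8$, then $\mathcal R(N,m)\ge\delta$.*

*(b) For the exponential family of all positive distributions on $D+1$ points, if $D\ge1/c$ and $m\le cD$, then $\mathcal R(N,m)\ge c$ for every $N$.*

## 5 Discussion

The thesis of [1] is that contaminated data should be kept and corrected. Our results show that keeping them can change the exponent of the labeling cost, even with no useful proxy and no model of the contaminant. The gain comes from the inequality $r\ge(1-\epsilon)q$. An audit correction that is linear in the labels does not enforce this inequality, and the screening step does.

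**Limitations and Open Challenges.** The model must be correctly specified. The estimator searches a very large net, so it is a statistical benchmark and not a practical algorithm. The exponent $1/2$ is optimal for the class (1), although individual families can be easier [4]. Two quantitative gaps remain. We do not know whether $O(\sqrt D)$ audits and an $O(D)$ pool suffice simultaneously. Also, our upper bound on $\log(N/D)$ grows as $\delta^{-(\ell+2)}$, while the lower bound grows as $\delta^{-2}$.

# Appendix

## Related Work

**Audits and verification queries.** The CC–MMD estimator [1] corrects kernel sums by Horvitz–Thompson weighting and is consistent for a fixed kernel. Black and Ye [5] study adaptive audits of a mixture under the name *verification queries*. They obtain trade-offs between samples and queries for distribution testing, and they ask about high-dimensional estimation and learning.

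**List-decodable and semi-verified learning.** Charikar, Steinhardt and Valiant [6] proposed using untrusted data to form a list and trusted data to select from it. Standard list-decoding guarantees for Gaussian means [7] and covariances [8] have errors that do not vanish at a fixed contamination level.

The closest work is [4]. For identity-covariance Gaussians and $\alpha\le1/2$, it proves that the optimal list at error $\delta$ has size $\exp\{\Theta(\log^2(1/\alpha)/\delta^2)\}$, using Sudakov's inequality and Gaussian isoperimetry. We take three ideas from [4, 6, 7]: selecting from a list, clustering candidates by overlap, and summing mass over the regions where each candidate has the largest density.

**Minoration inequalities and techniques.** Sudakov-type inequalities are known for Gaussian, Bernoulli and chaos processes [15] and for classes of log-concave vectors [16]. These results use more structure than a tail bound.

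Several devices in our proofs are borrowed. The second-moment identity (7) is a version of Ingster's method [18]. Bounding a linear coefficient by a polynomial inequality echoes Pisier's estimate of the Rademacher projection [17]. Passing from entropy to posterior variance through a Gaussian channel is standard in information theory. Lemma B.2 is a self-concordance calculation of the kind used in [19]. Hiding a mean shift in the tails, as in Proposition 4.1(a), also underlies lower bounds for missing data [20].

**Positioning.** To our knowledge, Theorems 3.1–3.4 are new. They extend high-accuracy learning with few verified points from the Gaussian location model to every family satisfying (1), and they identify $\sqrt D$ as the worst-case cost, up to logarithms.

## A Assumptions

**Assumption A.1 (Model).** The set $\Theta\subset\mathbb R^D$ is open and convex, $\psi$ is finite on $\Theta$, each $\operatorname{Cov}_\theta(S)$ is nonsingular, and (1) holds.

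**Assumption A.2 (Contaminated pool).** The pool is generated as in Section 2, with $1-\epsilon\ge\alpha$. The target is a mixture of at most $k$ members of the model. The model, $K$, $k$ and $\alpha$ are known. The contaminant is arbitrary and may depend on the target.

**Assumption A.3 (Random audit).** The audited indices are a simple random sample of size $m$, independent of the data. The lower bounds do not use this assumption.

## B Proofs of the Results in the Main Text

We use the following classical facts.

* **(F1) Markov and Chebyshev inequalities** [21]. If a real polynomial $P$ of degree at most $\ell$ satisfies $|P|\le1$ on $[0,x]$, then $|P'(0)|\le2\ell^2/x$, and $|P(y)|\le(4y/x)^\ell$ for $y\ge x$.
* **(F2) Fano's inequality.** If $t$ is uniform on a finite set $T$, any guess of $t$ from $Y$ errs with probability at least $1-(I(t;Y)+\log2)/\log|T|$.
* **(F3) Uniform convergence** [9, 22]. Intersections of $s$ half-spaces in $\mathbb R^D$ have VC dimension at most $2(D+1)s\log_2(3s)$. Over a class of VC dimension $V$, the expected uniform error of an $n$-point empirical distribution is $O(\sqrt{V/n})$.
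* **(F4) Minimum distance selection** [9, Chapter 6]. Given a finite class $\mathcal C$ of densities and $n$ i.i.d. points from $q$, Yatracos' estimator satisfies
$$\mathbb E\,\mathrm{TV}(\widehat q,q)\le3\min_{p\in\mathcal C}\mathrm{TV}(p,q)+\sqrt{2\log(2|\mathcal C|^2)/n}.$$
* **(F5) Van Trees inequality** [23]. Let a parameter $\Gamma\in[-u,u]^P$ have independent coordinates with density $u^{-1}\cos^2(\pi x/2u)$. In a smooth experiment whose Fisher information matrix has trace at most $\mathcal I$, every estimator satisfies $\mathbb E|\widehat\Gamma-\Gamma|^2\ge P^2/(\mathcal I+\pi^2P/u^2)$.
* **(F6) Distance between Gaussians** [11, Theorem 1.1]. Centered Gaussians with precision matrices $\Omega,\Omega'$ are at total variation distance at least $\frac1{100}\min\{1,\|\Omega^{-1/2}(\Omega'-\Omega)\Omega^{-1/2}\|_F\}$.

### B.1 The minoration inequality

**Lemma B.1 (One scale).** *Let $X$ be as in Theorem 3.1, $M\ge1$ and $\log J\ge(C\ell^2M)^{\ell+2}$. Let $T$ be a subset of the unit ball that satisfies (5) and has pairwise distances at least $1/2$. Then $\log|T|\le C\ell^4M^2D^{1/2+1/\ell}$.*

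*Proof.* The set $T$ is finite. Put

$$B=32K^2\sqrt D,\quad Q=5KB,\quad\Lambda=2^{11}\ell^2M,\quad R=8\Lambda Q^{1/\ell},\quad n=4eKBR^2 .$$

Then $n\le C\ell^4M^2D^{1/2+1/\ell}$. We assume $\log|T|\ge n+2$ and derive a contradiction.

*Step 1: truncation.* Let $U=X\mathbf 1\{|X|\le B\}$. Since $\mathbb P(|X|>B)\le(32K^2)^{-2}$, Cauchy–Schwarz gives

$$\mathbb E\big[\langle v,X\rangle^2\mathbf 1\{|X|>B\}\big]\le\frac{(4K|v|)^2}{32K^2}=\frac{|v|^2}2 .$$

Hence $I/2\preceq\mathbb EUU^\top\preceq I$. Expanding the exponential and using $p!\ge(p/e)^p$ shows that, for any random variable $\xi$,

$$\|\xi\|_p\le\sigma p\ \text{ for all }p\ge1\quad\Longrightarrow\quad\mathbb Ee^{|\xi|/(2e\sigma)}\le2 .\tag{6}$$

This applies to $\langle t,U\rangle$ with $\sigma=K$ when $|t|\le1$. If $U'$ is an independent copy of $U$, it applies to $\langle U,U'\rangle$ with $\sigma=KB$.

*Step 2: an auxiliary posterior.* Let $t_0$ be uniform on $T$ and $G\sim\mathcal N(0,I_D)$, with $t_0,G,X$ independent. Put $Y=nt_0+\sqrt n\,G$. The posterior of $t_0$ given $Y=y$ is

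$$\pi_y(t)\propto\exp\{\langle y,t\rangle-n|t|^2/2\}.$$

Write $f(y)$ and $\Sigma(y)$ for its mean and covariance, so $|f|\le1$. Define

$$F(\lambda)=\log\sum_{t\in T}\pi_Y(t)e^{\lambda\langle t,U\rangle},\qquad Z_\lambda=F'(\lambda)=\langle f(Y+\lambda U),U\rangle,$$

and let $g_i(\lambda)=\mathbb EZ_\lambda^i$ for $i=1,2$.

The random function $F$ is convex and $F(0)=0$. Its first two derivatives are bounded by $B$ and $B^2$, so we may differentiate under the expectation. Thus $g_1$ is nondecreasing. Since $U$ is independent of $Y$, we have $\|Z_0\|_2\le1$ and $g_1(0)\ge-1$.

Comparing the law of $Y$ given $t_0$ with $\mathcal N(0,nI)$ gives $I(t_0;Y)\le n/2$. By (F2), the point of $T$ nearest to $f(Y)$ differs from $t_0$ with probability at least $1/2$. On that event $|f(Y)-t_0|\ge1/4$. Therefore

$$g_1'(0)=\mathbb E\,U^\top\Sigma(Y)U\ge\tfrac12\,\mathbb E|f(Y)-t_0|^2\ge\tfrac1{64}.$$

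*Step 3: polynomial approximation.* Put $\zeta=\lambda/\sqrt n$ and $L_\zeta=\exp\{\zeta\langle G,U\rangle-\zeta^2|U|^2/2\}$. Replacing $Y$ by $Y+\lambda U$ shifts $G$ by $\zeta U$. So for real $\lambda$,

$$g_i(\lambda)=\mathbb E\big[\langle f(Y),U\rangle^iL_\zeta\big]=\mathbb E\big\langle f(Y)^{\otimes i},V_\zeta\big\rangle,\qquad V_\zeta=\mathbb E[U^{\otimes i}L_\zeta\mid G].$$

Because $U$ and $f$ are bounded, this formula extends $g_i$ to an entire function. For complex $\zeta$, integrating over $G$ gives

$$|g_i(\lambda)|^2\le\mathbb E|V_\zeta|^2=\mathbb E\big[\langle U,U'\rangle^i\,e^{|\zeta|^2\langle U,U'\rangle}\big].\tag{7}$$

If $|\lambda|\le R$, then $|\zeta|^2\le1/(4eKB)$. By Cauchy–Schwarz and (6), the right side of (7) is at most $\sqrt2\,(2iKB)^i\le Q^2$.

Cauchy's estimate now bounds the $j$th Taylor coefficient of $g_i$ by $QR^{-j}$. Let $P_i$ be the Taylor polynomial of degree $\ell$ at zero. Since $4\Lambda/R=1/(2Q^{1/\ell})$,

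$$|g_i-P_i|\le Q\sum_{j>\ell}2^{-j}Q^{-j/\ell}\le1\qquad\text{on }[0,4\Lambda].\tag{8}$$

*Step 4: a crude bound on large tilts.* Let $\lambda_0=1/(4eK)$. By (6),

$$\mathbb Ee^{F(2\lambda_0)}=\mathbb Ee^{2\lambda_0\langle t_0,U\rangle}\le2 .$$

As $x_+^2\le e^x$, it follows that $\|F(2\lambda_0)_+\|_2\le\sqrt2$. For $0\le\lambda\le\lambda_0$, convexity gives

$$Z_0\le Z_\lambda\le\frac{F(2\lambda_0)-F(\lambda_0)}{\lambda_0}\le\frac{F(2\lambda_0)}{\lambda_0}-Z_0 .$$

So $\|Z_\lambda\|_2\le1+\sqrt2/\lambda_0\le17K$, and $|P_2|\le290K^2$ on $[0,\lambda_0]$. By (F1) and (8),

$$g_2(4\Lambda)\le1+290K^2(64eK\Lambda)^\ell .$$

Put $\Xi=4\Lambda|Z_{4\Lambda}|$. Then $F(4\Lambda)\le\Xi$ by convexity, and $\mathbb E\,\Xi^2\le w:=(C\Lambda)^{\ell+2}$. We choose the constant in the hypothesis so that $\log J\ge w$.

*Step 5: a sharp bound from (5).* Draw $t_1,\dots,t_J$ uniformly from $T$, independently of each other and of everything else. Let

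$$h=\max\{0,\langle t_1,U\rangle,\dots,\langle t_J,U\rangle\},\qquad b=\pi_Y\{t:\langle t,U\rangle>h\}.$$

Since $h\le\max_j\langle t_j,X\rangle+|\langle t_1,X\rangle|$, condition (5) gives $\mathbb Eh\le M+1\le2M$. The conditional law of $t_0$ given $(Y,U,t_1,\dots,t_J)$ is $\pi_Y$. By exchangeability of $t_0,\dots,t_J$,

$$\mathbb Eb=\mathbb P(\langle t_0,U\rangle>h)\le1/J .$$

Split the sum defining $F(2\Lambda)$ according to whether $\langle t,U\rangle\le h$. Cauchy–Schwarz on the second part gives

$$e^{F(2\Lambda)}\le e^{2\Lambda h}+\big(b\,e^{F(4\Lambda)}\big)^{1/2},$$

and hence

$$F(2\Lambda)\le\log2+2\Lambda h+\tfrac12(\Xi+\log b)_+ .$$

We have $b\le1$ and $\mathbb P(b>J^{-1/2})\le J^{-1/2}$. Using $(x-y)_+\le x^2/(4y)$ for $y>0$,

$$\begin{aligned}\mathbb E(\Xi+\log b)_+&\le\mathbb E\big[\Xi\,\mathbf 1\{b>J^{-1/2}\}\big]+\mathbb E\big(\Xi-\tfrac12\log J\big)_+\\&\le\sqrt w\,e^{-w/4}+\tfrac12\le\tfrac32 .\end{aligned}$$

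Thus $\mathbb EF(2\Lambda)\le2+4\Lambda M$. Since $g_1$ is nondecreasing, also

$$\mathbb EF(2\Lambda)=\int_0^{2\Lambda}g_1\ge-\Lambda+\Lambda g_1(\Lambda).$$

It follows that $-1\le g_1\le7M$ on $[0,\Lambda]$.

*Step 6: conclusion.* By (8), $|P_1|\le8M$ on $[0,\Lambda]$. By (F1),

$$g_1'(0)=P_1'(0)\le\frac{16\ell^2M}{\Lambda}=\frac1{128}.$$

This contradicts Step 2. ∎

*Proof of Theorem 3.1.* Consider the part of $T$ in a ball with center $c$ and radius $s\in(\eta,1]$. Because $X$ is centered, its image under $t\mapsto(t-c)/s$ satisfies (5) with $M/s$ in place of $M$. Apply Lemma B.1 to a maximal $1/2$-separated subset of this image. We find that this part of $T$ is covered by at most $\exp\{C\ell^4M^2D^{1/2+1/\ell}/s^2\}$ balls of radius $s/2$ centered in $T$.

Start from the unit ball and repeat for $s=1,\frac12,\frac14,\dots$ while $s>\eta$. The logarithms of the covering numbers add, and the sum of the values $s^{-2}$ is at most $4/(3\eta^2)$. ∎

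### B.2 Entropy of the screened set

Let $\rho(\theta,\theta')$ be the infimum of the Fisher length $\int|\dot\theta_u|_{\theta_u}\,du$ over piecewise smooth paths in $\Theta$ from $\theta$ to $\theta'$. Put $\kappa=8K^2$.

**Lemma B.2.** *Under Assumption A.1:*

*(i) $\mathrm{TV}(q_\theta,q_{\theta'})\le\rho(\theta,\theta')$ and $|v|_{\theta'}\le e^{\kappa\rho(\theta,\theta')}|v|_\theta$.*

*(ii) If $\rho(\theta,\theta')\le1/(4\kappa)$, then $|\theta'-\theta|_\theta\le1/(2\kappa)$.*

*(iii) If $|\theta'-\theta|_\theta\le1/(2\kappa)$, then $\rho(\theta,\theta')\le2|\theta'-\theta|_\theta$ and $\mathrm{KL}(q_\theta\|q_{\theta'})\le1$.*

*(iv) If $\int\min(q_\theta,q_{\theta'})\,d\nu\ge\omega$, then the segment from $\theta$ to $\theta'$ has Fisher length at most $2/\kappa+6\kappa\log(1/\omega)$.*

*Proof.* Along a path, $\int|\partial_uq_{\theta_u}|\,d\nu\le|\dot\theta_u|_{\theta_u}$. With $\bar S=S-\mathbb E_{\theta_u}S$, Cauchy–Schwarz and (1) give

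$$\Big|\frac d{du}|v|_{\theta_u}^2\Big|=\Big|\mathbb E_{\theta_u}\big[\langle\dot\theta_u,\bar S\rangle\langle v,\bar S\rangle^2\big]\Big|\le2\kappa\,|\dot\theta_u|_{\theta_u}|v|_{\theta_u}^2 .$$

Integrating these two bounds proves (i).

For (ii), take a path of length at most $0.3/\kappa$. By (i), $|\dot\theta_u|_\theta\le e^{0.3}|\dot\theta_u|_{\theta_u}$ along it, and $0.3e^{0.3}<1/2$.

Now let $\theta\ne\theta'$, $\theta_u=(1-u)\theta+u\theta'$ and $s(u)=|\theta'-\theta|_{\theta_u}$. Then $s(u)^2=\frac{d^2}{du^2}\psi(\theta_u)$, and the display above gives $|(1/s)'|\le\kappa$. Put $u_0=1/(2\kappa s(0))$. For $u\in[0,1]$ we obtain

$$s(u)\le2s(0)\quad\text{if }u\le u_0,\qquad\quad1/s(u)\le3\kappa u\quad\text{if }u\ge u_0 .\tag{9}$$

In (iii) we have $u_0\ge1$. So the segment has length at most $2s(0)$, and

$$\mathrm{KL}(q_\theta\|q_{\theta'})=\int_0^1(1-u)s(u)^2\,du\le2s(0)^2\le1 .$$

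For (iv), (9) gives $\int_0^{1/2}s\le1/\kappa+3\kappa\int_0^{1/2}us(u)^2\,du$. The same argument applies from the other endpoint. It remains to note that

$$\int_0^1\min(u,1-u)s(u)^2\,du=\psi(\theta)+\psi(\theta')-2\psi(\theta_{1/2})=-2\log\int\sqrt{q_\theta q_{\theta'}}\,d\nu\le2\log\frac1\omega .\qquad∎$$

*Proof of Theorem 3.2.*

*Step 1: few clusters.* Let $\omega=\beta/6$. Suppose $j=\lceil4/\beta\rceil\le2J$ members of $\Theta_0$, with densities $q_1,\dots,q_j$, have all pairwise overlaps $\int\min(q_i,q_{i'})\,d\nu$ below $\omega$. Pointwise,

$$\max_iq_i\ge\sum_iq_i-\sum_{i<i'}\min(q_i,q_{i'}).$$

So $\int\max_iq_i\,d\nu\ge j-\binom j2\omega>j/2\ge2/\beta$, contradicting (4). Taking a maximal family with pairwise overlaps below $\omega$, we obtain at most $4/\beta$ centers in $\Theta_0$ such that every point of $\Theta_0$ overlaps some center by at least $\omega$.

Join each point of $\Theta_0$ to such a center by a segment, and let $\Theta_1$ be the union of these segments. On the segment from $\theta$ to $\theta'$,

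$$q_{\theta_u}=\frac{q_\theta^{1-u}q_{\theta'}^u}{\int q_\theta^{1-u}q_{\theta'}^u\,d\nu}\le\frac{\max(q_\theta,q_{\theta'})}\omega .$$

Hence (4) implies

$$\int\max_{j\le J}q_{\theta_j}\,d\nu\le\frac{12}{\beta^2}\qquad\text{for all }\theta_1,\dots,\theta_J\in\Theta_1 .\tag{10}$$

*Step 2: local covering.* Let $\rho_0=1/(8\kappa)$. Fix $\theta_0\in\Theta$ and consider the points $\theta\in\Theta_1$ with $\rho(\theta_0,\theta)\le2\rho_0$. With $H=\operatorname{Cov}_{\theta_0}(S)$, put

$$X=H^{-1/2}(S-\mathbb E_{\theta_0}S),\qquad t_\theta=H^{1/2}(\theta-\theta_0).$$

Under $q_{\theta_0}$, the vector $X$ satisfies the hypotheses of Theorem 3.1. By Lemma B.2(ii)–(iii), $|t_\theta|\le1$ and

$$\langle t_\theta,X\rangle=\log\frac{q_\theta}{q_{\theta_0}}+\mathrm{KL}(q_{\theta_0}\|q_\theta)\le\log\frac{q_\theta}{q_{\theta_0}}+1 .$$

Jensen's inequality and (10) give

$$\mathbb E_{\theta_0}\max_{j\le J}\langle t_{\theta_j},X\rangle\le\log(12/\beta^2)+1\le4a .$$

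For $s\in\{\rho_0,\rho_0\eta\}$, apply Theorem 3.1 with $M=4a$ at scale $s/4$. The condition on $J$ holds if $C_1$ is large enough. By Lemma B.2(i) and (iii), two of the points under consideration that are within $s/4$ in $|\cdot|_{\theta_0}$ are within $s$ in $\rho$. Therefore the part of $\Theta_1$ in any $\rho$-ball of radius $2\rho_0$ is covered by at most $e^{E(s)}$ $\rho$-balls of radius $s$, where

$$E(s)=C\ell^4a^2D^{1/2+1/\ell}/s^2 .$$

*Step 3: global covering.* By Lemma B.2(iv), each point of $\Theta_0$ is reached from a center by at most $Ca$ steps within $\Theta_1$, each of $\rho$-length at most $\rho_0$.

The points reachable in $i$ steps are covered by $(4/\beta)e^{iE(\rho_0)}$ balls of radius $\rho_0$. This follows by induction: one more step stays within the doubled balls, and Step 2 applies to each of those. Finally, apply Step 2 to each resulting ball with $s=\rho_0\eta$. The centers form a set $\mathcal N$ with

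$$\log|\mathcal N|\le\log(4/\beta)+CaE(\rho_0)+E(\rho_0\eta)\le C\ell^4a^3D^{1/2+1/\ell}/\eta^2 .$$

By Lemma B.2(i), it is an $\eta$-net in total variation. ∎

### B.3 The audit bound

*Proof of Lemma 2.1.* Let $A_j$ be the set of $x$ for which $j$ is the first index maximizing $q_{\theta_j}(x)$. These sets partition the sample space. The nonempty ones belong to $\mathcal A_J$, because log-likelihood ratios are affine in $S(x)$. By (3),

$$\beta\int\max_jq_{\theta_j}\,d\nu=\sum_{j\le2J}\beta q_{\theta_j}(A_j)\le\sum_{j\le2J}\Big(\widehat r(A_j)+\frac1{2J}\Big)=2 .\qquad∎$$

*Proof of Theorem 3.3.* Let $J$, $\mathcal N$ and $\mathcal C$ be as in Algorithm 1. Lemma 2.1 and Theorem 3.2 show that, for every pool with $\widehat\Theta\neq\emptyset$,

$$\log|\mathcal C|\le k\log|\mathcal N|+k\log(2+k/\eta)\le Ck\ell^4a^3D^{1/2+1/\ell}/\delta^2 .\tag{11}$$

By (F3) and Markov's inequality, the event

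$$\sup_{A\in\mathcal A_J}|\widehat r(A)-r(A)|\le\frac1{2J}$$

has probability at least $1-\eta$ once $N-m\ge CDJ^3\log(6J)/\eta^2$. The assumed pool size ensures this.

Work on this event. Every component $q_\theta$ of $q$ with weight at least $\eta/k$ satisfies $\beta q_\theta\le r$ as measures, so $\theta\in\widehat\Theta$. Modify $q$ in three stages. First move the weight of all lighter components to the heaviest one. Then replace each remaining component by a nearby member of $\mathcal N$. Then round the weights. Each stage costs at most $\eta$ in total variation, so $\min_{p\in\mathcal C}\mathrm{TV}(p,q)\le3\eta$.

The audited pairs are independent of $\mathcal C$. By Chernoff's bound, at least $\alpha m/2$ of them are clean, except with probability $e^{-\alpha m/8}\le\eta$. Given their number, the clean points are i.i.d. from $q$. By (11) and the assumed audit size, the square-root term in (F4) is then at most $\eta$. Adding the two failure probabilities,

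$$\mathbb E\,\mathrm{TV}(\widehat q,q)\le9\eta+\eta+2\eta=\delta .\qquad∎$$

### B.4 Lower bounds

Here $\phi$ is the standard Gaussian density and $\tau=(1-\alpha)/4$. We may assume that no point is audited twice.

*Proof of Theorem 3.4.* For the upper bound, Theorem 3.3 with $\ell=\lceil\log D\rceil$ gives risk at most $C_\alpha(d/m)^{1/4}\log d$ for large $N$. The audited clean points alone give risk at most $C_\alpha d/\sqrt m$ [10, 12]. The risk is always at most one.

*Step 1: many targets under one pool.* For the lower bound, fix an integer $1\le s\le d/2$ and write $x=(x_1,x_2)\in\mathbb R^s\times\mathbb R^{d-s}$. Let

$$u^2=\min\{1/d,\ \tau s^2/m\},\qquad\Gamma\in[-u,u]^{s\times(d-s)},\qquad E_\Gamma(x)=\frac\tau s\,|x_1+\Gamma x_2|^2 .$$

Let $q_\Gamma\propto\phi\,e^{-E_\Gamma/2}$. This is the centered Gaussian with precision matrix

$$\Omega_\Gamma=I+\frac\tau s\,[I_s\ \ \Gamma]^\top[I_s\ \ \Gamma].$$

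Since $\|\Gamma\|_F^2\le s$, we have $\operatorname{tr}(\Omega_\Gamma-I)\le2\tau$ and $I\preceq\Omega_\Gamma\preceq\frac32I$. Define

$$r(x)=\phi(x)\,\frac{1+\tau|x|^2/d}{1+\tau},\qquad p_\Gamma(x)=\frac{\alpha e^{2\tau}\,e^{-E_\Gamma(x)/2}}{1+\tau|x|^2/d}.$$

As $\alpha\le e^{-4\tau}$, we have $\alpha e^{2\tau}\le e^{-2\tau}\le1-\tau$, and so $p_\Gamma\le1-\tau$.

Draw $W\sim r$, and then draw its membership label from $\mathrm{Bernoulli}(p_\Gamma(W))$. The clean points have law $q_\Gamma$. Their proportion is

$$\int p_\Gamma\,r=\frac{\alpha e^{2\tau}}{1+\tau}\det(\Omega_\Gamma)^{-1/2}\ge\alpha e^{2\tau}e^{-\tau}e^{-\tau}=\alpha .$$

Each $\Gamma$ therefore defines an admissible instance, and the law of the pool does not depend on $\Gamma$.

*Step 2: information per audit.* An audit at any point $x$ has Fisher information about $\Gamma$ with trace

$$\frac{p_\Gamma}{1-p_\Gamma}\,\|\nabla_\Gamma\log p_\Gamma\|_F^2\le\frac1\tau\cdot\frac\tau s\cdot E_\Gamma e^{-E_\Gamma/2}\cdot\frac{|x|^2}{1+\tau|x|^2/d}\le\frac d{\tau s}.$$

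Condition on the pool and on the procedure's random seed. The likelihood of the answers is a product of Bernoulli factors, whose scores are martingale differences. Hence the total Fisher information has trace at most $md/(\tau s)$, for any adaptive rule.

*Step 3: estimation error.* There are $P=s(d-s)\ge sd/2$ parameters, and the choice of $u$ gives $md/(\tau s)\le2P/u^2$. Given $\widehat q$, let $\widehat\Gamma$ minimize $\mathrm{TV}(\widehat q,q_\Gamma)$ over the parameter cube. Under the prior in (F5),

$$\mathbb E\|\widehat\Gamma-\Gamma\|_F^2\ge Pu^2/12 .$$

The cube has diameter $2u\sqrt P$, so $\mathbb E\|\widehat\Gamma-\Gamma\|_F\ge u\sqrt P/24$.

An off-diagonal block of $\Omega_{\widehat\Gamma}-\Omega_\Gamma$ equals $(\tau/s)(\widehat\Gamma-\Gamma)$, and this block has Frobenius norm at most one. By the triangle inequality and (F6),

$$2\,\mathrm{TV}(\widehat q,q_\Gamma)\ge\mathrm{TV}(q_{\widehat\Gamma},q_\Gamma)\ge\frac{\tau}{150\,s}\,\|\widehat\Gamma-\Gamma\|_F .$$

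Consequently,

$$\mathcal R(N,m)\ge c_\alpha\min\big\{s^{-1/2},\ \sqrt{sd/m}\big\}.$$

Choose $s=\min\{\lceil\sqrt{m/d}\rceil,\lfloor d/2\rfloor\}$. If $s=\lceil\sqrt{m/d}\rceil$, both terms are at least a constant times $\min\{1,(d/m)^{1/4}\}$. Otherwise $d/3\le s\le\sqrt{m/d}$, and both terms are at least $d/\sqrt{3m}$. ∎

*Proof of Proposition 4.1.* (a) Let $\sigma=40\delta$. By a volume argument, the ball of radius $\sigma$ contains $2^D$ points $\mu$ with pairwise distances at least $\sigma/2$. For $\sigma\le1$, the laws $q_\mu=\mathcal N(\mu,I)$ are at least $\sigma/10$ apart in total variation.

The set $A_\mu=\{\sqrt\alpha\,q_\mu>\phi\}$ lies in $\{x:\langle\mu,x\rangle>\frac12\log(1/\alpha)\}$. A Gaussian tail bound therefore gives, for small $\delta$,

$$\xi_\mu:=\int_{A_\mu}\frac{q_\mu^2}\phi=e^{|\mu|^2}\,\mathcal N(2\mu,I)(A_\mu)\le e^{-c/\delta^2}.$$

Let $r_\mu\propto\max(\phi,\sqrt\alpha\,q_\mu)$. Its normalizing constant lies between $1$ and $1+\xi_\mu\le\alpha^{-1/2}$. Thus $r_\mu\ge\alpha q_\mu$, so $r_\mu$ is an admissible pool law. Moreover,

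$$\mathrm{KL}(r_\mu\|\phi)\le\log\int r_\mu^2/\phi\le\xi_\mu .$$

Each audit returns one bit. For uniform $\mu$, the pool and the answers therefore carry mutual information at most $Ne^{-c/\delta^2}+m\log2\le D/4$. By (F2), any guess of $\mu$ errs with probability at least $1/2$. The risk is at least $\frac12\cdot\frac\sigma{20}=\delta$.

(b) Let $r$ be uniform. Pair up the points, leaving at most one unpaired, and move mass $\tau/(D+1)$ within each pair in either direction. Every resulting $q$ satisfies $\alpha q\le r$. By the Gilbert–Varshamov bound, $e^{\Omega(D)}$ of these targets are pairwise $\Omega(\tau)$ apart in total variation. The pool carries no information about $q$, and the audits carry at most $m\log2$. The claim follows from (F2). ∎

## C Algorithm

**Algorithm 1 (Screened estimator).**

*Input:* the pool $W_1,\dots,W_N$, the model, and $\alpha,k,\delta,\ell,m$.

1. Set $\eta,\beta,a$ by (2). Set $J=\lceil\exp\{(C_1\ell^2a/\eta)^{\ell+2}\}\rceil$, with $C_1$ from Theorem 3.2.
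2. Audit $m$ points chosen uniformly without replacement.
3. Compute $\widehat\Theta$ by (3) from the unaudited points.
4. Take a smallest set $\mathcal N\subset\Theta$ that is an $\eta$-net of $\widehat\Theta$ in total variation.
5. Let $\mathcal C$ consist of all $k$-component mixtures of $\{q_\theta:\theta\in\mathcal N\}$ whose weights are multiples of $1/\lceil k/\eta\rceil$.
6. Return the minimum distance estimate (F4) in $\mathcal C$, computed from the audited points with $I_j=1$.

If $\widehat\Theta$ is empty or no audited point is clean, return any fixed member of the model.
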